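\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{The Critical Prediction Window for Online Service Caching with General Placement Constraints and Noisy Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far ahead an edge server must see when its caching decisions are binary and subject to arbitrary placement constraints. There are $N$ services, the server knows the next $W$ of $T$ time slots exactly, and performance is measured by dynamic regret. An adversary fixes the placement costs and mean demands, and every forwarding cost then receives independent Gaussian noise. When the instantiating cost $\beta$ equals the noise level, we show that the window at which noise begins to help is $\exp(N^{1/2+o(1)})$. For $W\le\exp(c\sqrt N)$, the minimax regret is $\Theta(N\beta T/W)$, a rate that is achievable without noise. Beyond $\exp(C\sqrt{N\log N})$, the regret of receding horizon control decays exponentially in $W$. The upper bound uses no convexity and also holds for Poisson requests with means at least $CN$. Finally, we show that a fixed set of pairwise conflicts between services can already force a window of length $\exp(N^{\Omega(1)})$.
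\end{abstract}

\section{Introduction}
\label{sec:intro}

An edge server lowers latency by hosting a few services close to its users. It pays to forward the requests that it cannot serve, and it pays again whenever it instantiates a service. Forecasts of demand help it balance these costs, but long forecasts are hard to obtain. It is therefore important to know how the loss against a clairvoyant schedule, called the \emph{dynamic regret}, depends on the length $W$ of the prediction window.

For fractional decisions with smooth and strongly convex costs, the regret decays exponentially in $W$ \cite{li,lin22}. Services, however, are indivisible. Fan, Hou, and Mai \cite{fan} carried the algorithm of \cite{li} over to binary decisions by randomized rounding, and the window enters their bound only through a term of order $1/W$. Their rounding also relies on the cache being limited only by the number of services. Real placements involve sizes, conflicts, and dependencies, and for such non-convex problems the general guarantees are again of order $1/W$ \cite{lgw}.

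The $1/W$ rate arises when two different schedules stay almost tied for longer than the window. Since real demand fluctuates, one expects such ties to be broken. Two natural arguments give very different estimates of how long this takes. Suppose that there are $N$ services and that noise and instantiating costs are both of order one. If the cost difference of two competing schedules behaved like a random walk, it would exceed the cost of reloading the cache within $O(N^2)$ slots. This is only a heuristic, because the competing schedules adapt to the noise. If we instead wait for a single slot whose noise dictates the decision, the estimate is $\exp(O(N))$.

In this paper, we show that neither estimate is right for general placement problems. The answer is $\exp(N^{1/2+o(1)})$. Our contributions, all for exact predictions, are as follows.

First, let every forwarding cost carry independent Gaussian noise of standard deviation $\sigma$, and let the instantiating costs be $O(\sigma)$. We prove that the regret of receding horizon control (RHC) halves every $\exp(O(\sqrt{N\log N}))$ slots of lookahead, in the sense of an exponentially decaying upper bound (Theorem~\ref{thm:upper}). The placement costs and mean demands are arbitrary, and no bound on their variation is needed. The result also holds for Poisson requests in heavy traffic.

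Second, we prove that the exponent is optimal up to the factor $\sqrt{\log N}$. With Gaussian noise, instantiating cost $\beta\ge\sigma$, and $W\le\exp(c\sqrt N)$, every online algorithm can be forced to have regret $\Omega(N\beta T/W)$ (Theorem~\ref{thm:lower}). A simple algorithm attains this rate with or without noise.

Third, since this lower bound uses elaborate time-varying placement costs, we give another one whose only constraint is a fixed conflict graph. Under the same noise, polylogarithmically many services in $W$ suffice to force regret $\Omega(\beta T/W)$ (Theorem~\ref{thm:conflict}).

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} describes RHC, and Section~\ref{sec:upper} bounds its regret. Sections~\ref{sec:lower} and~\ref{sec:conflict} prove the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

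\section{Related Work}
\label{sec:related}

Exponential gains from prediction have been obtained under curvature assumptions. Li \textit{et al.} \cite{li} treat strongly convex and smooth costs. Lin \textit{et al.} \cite{lin22} derive regret bounds for predictive control from decaying sensitivity of the optimal trajectory, which Shin \textit{et al.} \cite{shin} establish under second-order regularity conditions. Without curvature, fixed horizon methods give competitive ratios $1+O(1/W)$ for load balancing \cite{lin12} and for non-convex costs that satisfy a growth condition \cite{lgw}. For service caching, Fan \textit{et al.} \cite{fan} bound the dynamic regret in terms of the variation of the most popular services. Conditions under which a finite forecast determines the optimal first decision are surveyed by Chand \textit{et al.} \cite{chand}.

Our noise model is that of smoothed analysis \cite{st}. Sch\"afer and Sivadasan \cite{ss} and Coester and Umenberger \cite{cu} use it to improve competitive ratios of metric problems without lookahead. The random walk heuristic above is the Imry--Ma argument, which was made rigorous for spin systems by Aizenman and Wehr \cite{aw} and quantified by Dario \textit{et al.} \cite{dhp}. For general systems, these results control averages of the decisions, whereas we need optimal schedules to coincide.

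Several of our ingredients are borrowed. Shifting the noise in favor of the optimal solution is related to the arguments of Kalai and Vempala \cite{kv} and Beier and V\"ocking \cite{bv}. The new step in our upper bound is to recover the time of a small shift by a multiscale search. Our first lower bound places a Poisson cascade \cite{ruelle} on the hierarchical lattice of Derrida and Griffiths \cite{dg}, and it is solvable for the same reason as the Gumbel model of Brunet and Derrida \cite{bd}. It exploits the unusually small fluctuations of maxima, known as superconcentration \cite{chatterjee}. The second lower bound encodes circuits as conflict graphs in the manner of Feige \textit{et al.} \cite{fglss}.

\section{System Model}
\label{sec:model}

We extend the model of \cite{fan}. In each slot $t=1,\dots,T$, the server chooses a \emph{configuration} $X_t=[x_{1,t},\dots,x_{N,t}]\in\{0,1\}^N$, starting from $X_0=\mathbf 0$. Service $n$ has demand $\lambda_{n,t}$, and leaving it uncached costs $a_{n,t}:=\alpha\lambda_{n,t}$. Instantiating it costs $\beta_n\ge0$, and $\beta^*:=\max_n\beta_n$. With $|x|_+:=\max\{x,0\}$, the cost of slot $t$ is
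\begin{align*}
F_t(X_t,X_{t-1}):={}&f_t(X_t)+\sum_{n}a_{n,t}(1-x_{n,t})\\
&+\sum_n\beta_n|x_{n,t}-x_{n,t-1}|_+ .
\end{align*}

The \emph{placement cost} $f_t:\{0,1\}^N\to\mathbb R\cup\{\infty\}$ is arbitrary, except that some configuration must be \emph{feasible}, i.e., have finite cost. The model of \cite{fan} is the case where $f_t$ is zero if at most $M$ services are cached and infinite otherwise.

\begin{definition}
An online algorithm with window $W\ge1$ chooses $X_t$, possibly at random, from its earlier decisions and the data $(f_r,a_{1,r},\dots,a_{N,r})$ of the slots $r\le t+W-1$.
\end{definition}

\begin{definition}
In a Gaussian instance, $a_{n,t}=\mu_{n,t}+\sigma z_{n,t}$, where the $z_{n,t}$ are independent standard normal variables. In a Poisson instance, the $\lambda_{n,t}$ are independent Poisson variables with means at least $\lambda_{\min}$, and we set $\sigma:=\alpha\sqrt{\lambda_{\min}}$. In both cases, the placement costs and the means are fixed in advance and are otherwise arbitrary.
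\end{definition}

The expected dynamic regret of an algorithm $\xi$ is
\[
Reg(\xi):=\E\Big[\sum_{t}F_t(X_t,X_{t-1})-\min_{Y_{1:T}}\sum_{t}F_t(Y_t,Y_{t-1})\Big],
\]
where $Y_0=\mathbf 0$. Thus, the offline benchmark knows the realized noise. Constants in $O(\cdot)$ are absolute in all proofs.

\section{Receding Horizon Control}
\label{sec:alg}

In this section, we describe the algorithm and a condition under which it makes an optimal decision.

A \emph{schedule} on an interval $[s,t]$ is a sequence $Y$ of feasible configurations. Let $c_{s,t}(Y)$ be its cost on $[s,t]$, excluding the instantiating cost of slot $s$. For $P,Q\in\{0,1\}^N$, the \emph{geodesic} on $[s,t]$ with boundary $(P,Q)$ is the schedule that minimizes $c_{s,t}(Y)$ plus the instantiating costs from $P$ to $Y_s$ and from $Y_t$ to $Q$. Ties are broken lexicographically. The boundary values $P=\mathbf 1$ and $Q=\mathbf 0$ contribute no cost.

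By an exchange argument, the restriction of a geodesic to a subinterval is the geodesic whose boundary consists of the two adjacent configurations. In particular, two geodesics that agree in two slots agree between them.

\begin{algorithm}
\caption{Receding Horizon Control (RHC)}
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE $Y\leftarrow$ the geodesic on $[t,\min\{t+W-1,T\}]$ with boundary $(X_{t-1},\mathbf 0)$
\STATE $X_t\leftarrow Y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fixed horizon control (FHC) computes the same plan only at $t=1,W+1,2W+1,\dots$ and follows it to its end.

\begin{definition}
An interval is a bottleneck if it contains a slot in which all geodesics on the interval agree.
\end{definition}

This property depends only on the data inside the interval.

\begin{lemma}
\label{lem:rhc}
On every realization, the cost of FHC exceeds the optimum by at most $N\beta^*T/W$. The cost of RHC exceeds it by at most $N\beta^*$ times the number of $t\le T-W$ for which $[t,t+W-1]$ contains no bottleneck.
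\end{lemma}
\begin{IEEEproof}
Let $V_t(P)$ be the least cost of slots $t,\dots,T$ when $X_{t-1}=P$. Then $|V_t(P)-V_t(P')|\le N\beta^*$. Let $Y$ be the plan computed at time $t$, and let $Y'$ be the geodesic on $[t,T]$ with boundary $(X_{t-1},\mathbf 0)$. If $t>T-W$, then $Y=Y'$. Otherwise, let $e=t+W-1$ and $Y_{t-1}=X_{t-1}$. Since $Y$ costs no more than $Y'$ on $[t,e]$,
\begin{equation}
\sum_{r=t}^{e}F_r(Y_r,Y_{r-1})+V_{e+1}(Y_e)\le V_t(X_{t-1})+N\beta^*.
\label{eq:block}
\end{equation}
Summing over the blocks of FHC gives the first claim.

The excess cost of RHC is the sum over $t$ of
\[
F_t(X_t,X_{t-1})+V_{t+1}(X_t)-V_t(X_{t-1}).
\]
Each term is at most $N\beta^*$ by \eqref{eq:block}, and it vanishes if $Y_t=Y'_t$. If the window contains a bottleneck, then $Y$ and $Y'$ agree in some slot. They have the same left boundary, so $Y_t=Y'_t$.
\end{IEEEproof}

\section{Expected Dynamic Regret}
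\label{sec:upper}

The following theorem is our main positive result.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $N\ge2$ and $\beta^*\le\rho\sigma$, where $1\le\rho\le N/\log N$, and put
\[
\ell:=\exp\big(C\sqrt{\rho N\log N}\big).
\]
On every Gaussian instance, and on every Poisson instance with $\lambda_{\min}\ge CN$,
\[
Reg(RHC)\le N\beta^*T\,2^{-\lfloor W/\ell\rfloor}.
\]
Moreover, RHC attains exactly the offline optimal cost with probability at least $1-T2^{-\lfloor W/\ell\rfloor}$.
\end{theorem}

Fix an interval $I$ of length $2\cdot10^h+1$, where $h$ will be chosen later. Let $a$ be the array of forwarding costs in $I$, and let $X=X(a)$ be the geodesic on $I$ with boundary $(\mathbf 1,\mathbf 0)$. Let $J_0$ consist of either the first or the last $10^h$ slots of $I$. We will bound the probability of the event $\mathcal E$ that some geodesic on $I$ differs from $X$ in every slot of $J_0$.

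The proof has three steps. We first define a small change of the costs in one slot that favors $X$. We then select, for each $a\in\mathcal E$, many slots in which to make this change. Finally, we show that the changed array reveals much of the information about which slot was used. Each array in $\mathcal E$ thus has many images, and each image has far fewer preimages, so $\mathcal E$ is unlikely.

\subsection{Reinforcing One Slot}

For a schedule $Y$ on $[s,t]\subseteq I$, let $\delta_r(Y):=\|Y_r-X_r\|_1$ and
\[
\Psi_{s,t}(Y):=c_{s,t}(Y)-c_{s,t}(X)+\beta^*\big(\delta_s(Y)+\delta_t(Y)\big).
\]
Exchanging $X$ and $Y$ on $[s,t]$ changes the two boundary costs by at most $\beta^*(\delta_s(Y)+\delta_t(Y))$ in total. Hence, $\Psi_{s,t}(Y)\ge0$ for every $Y$, and
\begin{equation}
\Psi_{s,t}(Y)\le2\beta^*\big(\delta_s(Y)+\delta_t(Y)\big)\ \text{ if $Y$ is a geodesic.}
\label{eq:tube}
\end{equation}
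For an interval $A\subseteq I$, a number $d\ge1$, and a slot $t$ after $A$, define
\[
S^{A,d}_t:=\min\big\{\Psi_{s,t}(Y): s\in A,\ \delta_r(Y)\ge d\ \ \forall r\in[s,t]\big\},
\]
where the minimum is over both $s$ and $Y$.

Fix $u>0$. For $\tau\in J_0$, let $\Phi_\tau(a)$ be obtained from $a$ by adding $u(2x_{n,\tau}-1)$ to $a_{n,\tau}$ for every $n$.

\begin{lemma}
\label{lem:shift}
We have $X(\Phi_\tau(a))=X(a)$, and $\Phi_\tau$ is injective. If $\tau$ is after $A$, then $\Phi_\tau$ leaves $S_t^{A,d}$ unchanged for $t<\tau$ and raises it by at least $ud$ for $t\ge\tau$.
\end{lemma}
\begin{IEEEproof}
On any interval containing $\tau$, the cost of $Y$ minus that of $X$ grows by exactly $u\delta_\tau(Y)\ge0$. On other intervals it does not change. This proves the claims about $X$ and $S^{A,d}$. Since $\Phi_\tau(a)$ determines $X$, it also determines $a$.
\end{IEEEproof}

\subsection{Selecting Many Slots}

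Let $a\in\mathcal E$, and let $Y$ be the first geodesic on $I$, in a fixed order, with $\delta_t(Y)\ge1$ throughout $J_0$. Write $\delta_t$ for $\delta_t(Y)$. Split $J_0$ recursively into ten equal intervals, ordered in time. This gives a tree of depth $h$ whose leaves are slots.

We descend from the root in phases with parameters $d=1,2,4,\dots$. The first phase opens at the root, and a phase always opens at a node on which $\delta_t\ge d$. There are three kinds of moves.

\begin{itemize}
\item \emph{Opening move.} When a phase opens at a node, let $A$ be its first child. Move to $A$ if $\delta_t\ge2d$ throughout $A$, and to the second child otherwise. For nodes $J$ after $A$, put $m(J):=\min_{t\in J}S_t^{A,d}$.
\end{itemize}
At each later internal node $J$, the next phase opens if $\delta_t\ge2d$ throughout $J$. Otherwise, we make one of the following moves.
\begin{itemize}
\item \emph{Forced move.} If some child $J'$ has $m(J')>m(J)+ud/3$, move to the first such child.
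\item \emph{Free move.} If there is no such child, move to any of the ten children.
\end{itemize}
Let $\mathcal Q(a)$ be the set of reachable leaves, and put
\[
q:=\big\lceil(24\beta^*/u+2)(1+\log_2N)\big\rceil.
\]

\begin{lemma}
\label{lem:many}
Every descent has at most $q$ moves that are not free, and $|\mathcal Q(a)|\ge10^{h-q}$.
\end{lemma}
\begin{IEEEproof}
Since $\delta_t\le N$, there are at most $1+\log_2N$ phases. Suppose that a forced or free move is made at $J$. Then the current phase began by moving to the second child, so $J$ is after $A$. Both $A$ and $J$ contain a slot with $\delta_t<2d$, and $\delta_t\ge d$ on the node where the phase opened. By \eqref{eq:tube},
\[
0\le m(J)\le8\beta^*d.
\]
Within a phase, $m$ never decreases, and each forced move raises it by more than $ud/3$. A phase therefore has at most $24\beta^*/u+1$ forced moves and one opening move.

If the free moves are chosen uniformly at random, every leaf has probability at most $10^{-(h-q)}$. This proves the second claim.
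\end{IEEEproof}

\subsection{Recovering the Slot}

\begin{lemma}
\label{lem:few}
For every array $a'$, there are at most $5^h10^q$ slots $\tau$ such that $a'=\Phi_\tau(a)$ for some $a\in\mathcal E$ with $\tau\in\mathcal Q(a)$.
\end{lemma}
\begin{IEEEproof}
We describe the descent to $\tau$ to a reader who knows only $a'$. For each opening or forced move, we give its kind and the index of the child. The reader then always knows the current $A$ and $d$. By Lemma~\ref{lem:shift}, the reader also knows $X$.

Consider a free move at a node $J$ with children $J_1,\dots,J_{10}$, and let $\tau\in J_i$. Put $g=ud/3$. For the array $a$, all $m(J_j)$ lie in $[m(J),m(J)+g]$. The reader can compute the corresponding minima $m'_j$ for $a'$. By Lemma~\ref{lem:shift},
\begin{align*}
m'_j&\in[m(J),m(J)+g]&&\text{for }j<i,\\
m'_j&\ge m(J)+3g&&\text{for }j>i.
\end{align*}
Let $j^*$ be the first index with $m'_{j^*}>m'_1+g$, and let $j^*=11$ if there is none. If $i\ge2$, then $j^*\in\{i,i+1\}$. In all cases $i\in\{1,j^*-1,j^*\}$, so one of three symbols specifies the move.

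Thus, $\tau$ is determined by $a'$, a word of length $h$ over five symbols, and a list of $q$ child indices, padded if necessary.
\end{IEEEproof}

\subsection{Bounding $Reg(RHC)$}

Let $p_{n,t}$ be the density of $a_{n,t}$. For a Poisson instance, we use counting measure on $\alpha\mathbb Z$ and take $u\in\alpha\mathbb Z$. Define
\[
R_\tau:=\prod_{n=1}^N\max_{\pm}\frac{p_{n,\tau}(a_{n,\tau})}{p_{n,\tau}(a_{n,\tau}\pm u)}.
\]

\begin{lemma}
\label{lem:measure}
For every $\bar R>0$,
\[
\Prob(\mathcal E)\le\bar R\,100^q\,2^{-h}+10^q\max_\tau\Prob(R_\tau>\bar R).
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal E_\tau$ be the set of $a\in\mathcal E$ with $\tau\in\mathcal Q(a)$ and $R_\tau\le\bar R$. The map $\Phi_\tau$ is injective, and it is a translation on each of the finitely many sets where $X(a)$ is constant. On $\mathcal E_\tau$, it lowers the joint density by a factor of at most $\bar R$. Hence, $\Prob(\mathcal E_\tau)\le\bar R\,\Prob(\Phi_\tau(\mathcal E_\tau))$. By Lemma~\ref{lem:few}, $\sum_\tau\Prob(\Phi_\tau(\mathcal E_\tau))\le5^h10^q$. Lemma~\ref{lem:many} now gives
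\begin{align*}
10^{h-q}\,\Prob(\mathcal E)&\le\sum_{\tau\in J_0}\big(\Prob(\mathcal E_\tau)+\Prob(R_\tau>\bar R)\big)\\
&\le\bar R\,5^h10^q+10^h\max_\tau\Prob(R_\tau>\bar R).
\end{align*}
Dividing by $10^{h-q}$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta:=\sqrt{\rho(\log N)/N}\le1$. Take $u=\eta\sigma$ in the Gaussian case and $u=\alpha\lfloor\eta\sqrt{\lambda_{\min}}\rfloor\ge\eta\sigma/2$ in the Poisson case. Then both $q$ and $\eta N$ are $O(\sqrt{\rho N\log N})$, which is $O(N)$.

In the Gaussian case, each factor of $R_\tau$ has the form $\exp(\eta|z|+\eta^2/2)$ with $z$ standard normal.

In the Poisson case, let $k$ be a count with mean $\lambda$, and put $v=u/\alpha\le\eta\sqrt\lambda$ and $z=(k-\lambda)/\sqrt\lambda$. For $\lambda\ge16$, the Chernoff bound gives $k\ge\lambda/2+v$ except with probability $e^{-\lambda/32}$. When this inequality holds, the factor is at most
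\[
\max\Big\{\Big(\frac{\lambda}{k-v}\Big)^v,\Big(\frac{k+v}{\lambda}\Big)^v\Big\}\le e^{2\eta(|z|+1)}.
\]

In both cases $\E e^{2|z|}=O(1)$, so $\E e^{2\eta(|z|+1)}\le e^{C_1\eta}$ for an absolute $C_1$, by Jensen's inequality. By independence and Markov's inequality,
\[
\Prob(R_\tau>\bar R)\le e^{C_1\eta N}/\bar R+Ne^{-\lambda_{\min}/32},
\]
where the last term is absent in the Gaussian case. That term is at most $10^{-q}/16$ when $C$ is large. Take
\[
\bar R=16\cdot10^qe^{C_1\eta N},\qquad h=\lceil\log_2(8\bar R\,100^q)\rceil.
\]
Then $h=O(\sqrt{\rho N\log N})$, so $|I|\le\ell$ when $C$ is large. Lemma~\ref{lem:measure} gives $\Prob(\mathcal E)\le1/4$.

Apply this bound to both choices of $J_0$. With probability at least $1/2$, every geodesic on $I$ meets $X$ on both sides of the middle slot, and so agrees with $X$ in that slot. Then $I$ is a bottleneck.

A full window contains $\lfloor W/\ell\rfloor$ disjoint intervals of this length, and their data are independent. It therefore contains no bottleneck with probability at most $2^{-\lfloor W/\ell\rfloor}$. Both claims follow from Lemma~\ref{lem:rhc}.
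\end{IEEEproof}

\section{A Nearly Matching Lower Bound}
\label{sec:lower}

We next show that, for shorter windows, no algorithm improves on the guarantee of FHC by more than a constant factor.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge1/c$, $\beta_n=\beta\ge\sigma$ for all $n$, $1\le W\le\exp(c\sqrt N)$, and $T\ge5W$. For every online algorithm $\xi$, there is a Gaussian instance with
\[
Reg(\xi)\ge cN\beta T/W.
\]
\end{theorem}

We first reduce the problem to keeping two families of schedules almost tied. We then construct an infinite system with this property, truncate it, and embed it in $N$ services.

\subsection{From Persistent Ties to Regret}

An \emph{episode} is a block of slots $0,\dots,H+1$ with $H>W$, each having a set of \emph{proper} configurations. Slots $0$ and $H+1$ have one each. The proper configurations of slots $1$ and $H$ have a \emph{color} in $\{0,1\}$. Some transitions between proper configurations are called \emph{regular}, and a sequence of proper configurations is regular if all its transitions are.

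The episode has two versions $\chi\in\{0,1\}$, whose data differ only in slot $H$. A configuration is \emph{allowed} in version $\chi$ if it is proper and, in slot $H$, has color $\chi$. For numbers $B,D>0$, we require the following.

\textbf{(E1)} The transitions out of slot $0$ and into slot $H+1$ are regular. All regular transitions into a given slot have the same instantiating cost, and all other transitions between proper configurations cost at least $B$ more. A regular sequence on $[1,H]$ has the same color at both ends.

We also require an event $\mathcal G$ of probability at least $1/2$, determined by the noise in the episode, on which the next two conditions hold.

\textbf{(E2)} The proper configurations can be given \emph{gains} such that, in either version, the placement and forwarding cost of an allowed configuration is a constant for that slot minus its gain. Every regular sequence on a subinterval of $[1,H]$ has total gain at most $D$. For each color, some regular sequence on $[1,H]$ has total gain at least $-D$.

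\textbf{(E3)} In either version, replacing a configuration that is not allowed by any allowed one never increases the total cost.

\begin{lemma}
\label{lem:episode}
If such an episode exists with $B\ge6D$, then every online algorithm has regret at least $\frac B8\lfloor T/(H+2)\rfloor$ on some concatenation of its versions, cut off at time $T$.
\end{lemma}
\begin{IEEEproof}
Choose the versions by independent fair coins. In every complete episode where $\mathcal G$ holds, replace the algorithm's configurations that are not allowed by allowed ones, always using the same replacement in slot $1$. By (E3), the cost does not increase.

Slot $H$ is not visible from slot $1$. Hence, the coin of an episode is independent of its noise together with the color in its slot $1$. With probability at least $1/4$, the event $\mathcal G$ holds and this color differs from the coin. The sequence then has $r\ge1$ transitions that are not regular, and it splits into $r+1$ regular pieces. Replacing it on $[1,H]$ by the best regular sequence of the right color saves at least
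\[
rB-(r+1)D-D\ge B/2.
\]
These savings add over episodes. Averaging over the coins proves the lemma.
\end{IEEEproof}

\subsection{A Solvable Hierarchy}

Scale the costs so that $\sigma=1$. Let $k=\lfloor N/6\rfloor$ and $h=\max\{1,\lceil\log_2W\rceil\}$. Let $\varepsilon>0$ be a small absolute constant, to be fixed at the end. The constants in $O(\cdot)$ do not depend on it. By taking $c$ small, we may assume that
\begin{equation}
1\le h^2\le\varepsilon^2k.
\label{eq:hk}
\end{equation}
Put $\theta_j:=\varepsilon(2-j/h)$ for $0\le j\le h$.

There are $2^h$ \emph{layers}. Layer $t$ has noise $g_t=g'_t+g''_t$, where all the vectors $g'_t,g''_t\in\mathbb R^k$ are independent with independent $\mathcal N(0,1/2)$ entries. For now, we condition on the noise.

A \emph{cell} of level $j$ covers a dyadic interval of $2^j$ layers. It has one \emph{option} for each point $\zeta$ of a unit-rate Poisson process on $(0,\infty)$. The options have independent \emph{contents}, as follows.
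\begin{itemize}
\item At level $0$ and layer $t$, the content is a uniform word $w\in\{\pm1\}^k$. Its \emph{yield} is $\langle w,g_t\rangle-b_t$, where $b_t:=\theta_0^{-1}\sum_i\log\cosh(\theta_0g_{t,i})\ge0$.
\item At level $j\ge1$, the content is a pair of new independent cells of level $j-1$ that cover the two halves. Its yield is the sum of their values.
\end{itemize}
Let $Z_j:=\E\exp(\theta_j\cdot\text{yield})$. The \emph{bonus} of an option is $-\theta_j^{-1}\log(\zeta Z_j)$, and the \emph{value} of a cell is the largest sum of bonus and yield among its options. For an option, write $\omega:=\exp(\theta_j\cdot\text{yield})/Z_j$.

\begin{lemma}
\label{lem:gumbel}
The value of a level-$j$ cell is $-\theta_j^{-1}\log E$, where $E:=\min\zeta/\omega$ is exponential with mean one. The content of the best option is independent of $E$, and its law has density $\omega$ with respect to the original law. Moreover, $Z_0=1$ and $Z_j=\Gamma(1-\theta_j/\theta_{j-1})^2\ge1$ for $j\ge1$.
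\end{lemma}
\begin{IEEEproof}
The choice of $b_t$ gives $Z_0=1$. Suppose that $Z_j<\infty$, and let $\pi$ be the law of a content. By the marking and mapping theorems \cite{kingman}, the pairs $(\zeta/\omega,\text{content})$ form a Poisson process with intensity $ds\otimes\omega\,d\pi$. Since $\omega\,d\pi$ is a probability measure, the first two claims follow. The formula for $Z_{j+1}$ then follows from $\E E^{-x}=\Gamma(1-x)$ for $x<1$.
\end{IEEEproof}

In particular, the bonuses and the words do not depend on the noise.

Take two independent cells of level $h$, one for each color. A \emph{route} through a cell consists of an option and, recursively, routes through its two subcells. Its \emph{score} is the sum of its bonuses and its level-$0$ yields. The value of a cell is the best score of a route.

A \emph{chain} at layer $t$ is a nested sequence of options, of levels $h,\dots,0$, in cells that cover $t$. Chains at consecutive layers are \emph{compatible} if they use the same option at every level whose interval contains both layers. A route through a top cell is thus a sequence of compatible chains.

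\subsection{Truncating the Hierarchy}

The \emph{weight} of a chain is $\prod_{j=0}^h(1+\zeta_j)$, where the $\zeta_j$ are the points of its options. We \emph{keep} the chains of weight at most $K:=\exp(100\varepsilon^2k)$.

Each option of positive level on a chain contains one subcell that the chain does not enter, called a \emph{side cell}. The \emph{excess} of a chain is the sum of the positive parts of its $h+1$ bonuses and of the values of its $h$ side cells.

\begin{lemma}
\label{lem:trunc}
For small $\varepsilon$, with probability at least $1/2$ over the noise and the cells, all of the following hold.
\begin{enumerate}
\item[(a)] For each color, the best route uses only kept chains and has score at least $-2\varepsilon k$.
\item[(b)] There are $\exp(O(\varepsilon^2k))$ kept chains, and each has excess $O(\varepsilon k)$.
\item[(c)] The word $w$ of each kept chain at layer $t$ satisfies $|\langle w,g'_t\rangle|+|\langle w,g''_t\rangle|=O(\varepsilon k)$. The words of distinct kept chains differ in at least $k/4$ positions.
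\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Except with probability $3\cdot2^he^{-k/7}\le1/10$, all of $g_t,g'_t,g''_t$ have squared norm at most $2k$. We condition on such noise.

\emph{Part (a).} Fix a layer, and follow the best route of a level-$j$ cell down to that layer. Let $E_i$ and $\omega_i$ belong to the cell and its best option at level $i$. Then $1+\zeta_i\le(1+E_i)(1+\omega_i)$. Define
\[
U_j:=(1+\omega_j)\prod_{i<j}(1+E_i)(1+\omega_i).
\]
This is a function of the content of the best option, so it is independent of $E_j$.

Let $s=1/(8h)$. For $j\ge1$, let $\eta=1-\theta_j/\theta_{j-1}$, so that $4s\le\eta\le1/2$. Lemma~\ref{lem:gumbel}, applied at levels $j$ and $j-1$, gives
\[
\E U_j^s=\E\big[\omega(1+\omega)^s(1+E)^s\big]\,\E U_{j-1}^s,
\]
where $\omega=(EE')^{\eta-1}/\Gamma(\eta)^2$ for independent unit exponentials $E,E'$. We have $\E\omega=1$ and $\E[\omega E]=\eta$. On $(0,1]$, the function $\Gamma$ is decreasing, is at least one, and satisfies $1/(2x)\le\Gamma(x)\le1/x$. Therefore,
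\[
\E\omega^{1+2s}\le\Gamma(\eta/2)^2/\Gamma(\eta)^2\le16.
\]
Since $(1+\omega)^s(1+E)^s\le(2+\omega^{2s}+E)/2$, it follows that $\E U_j^s\le10\,\E U_{j-1}^s$.

At level $0$, the inequality
\[
\log\cosh((1+s)x)-\log\cosh x\le2sx^2
\]
gives $\E U_0^s\le1+\E\omega^{1+s}\le2\exp(16s\varepsilon^2k)$. Hence, the weight of each chain on a best route has $s$-th moment at most $4\cdot10^h\exp(16s\varepsilon^2k)$. There are $2^{h+1}$ such chains. By Markov's inequality and \eqref{eq:hk}, one of them is discarded with probability at most
\[
8\cdot20^h\exp(-84s\varepsilon^2k)\le8\cdot20^he^{-10h}<0.01.
\]
Except with probability $2e^{-4}$, both top cells have $E\le4$, and so have value at least $-2/\varepsilon\ge-2\varepsilon k$. Thus, (a) fails with probability at most $1/10$.

\emph{Part (b).} The indicator that a chain is kept is at most $K^2\prod_j(1+\zeta_j)^{-2}$, and $\int_0^\infty(1+\zeta)^{-2}d\zeta=1$. Summing over the Poisson points level by level, the expected number of kept chains is at most $2^{h+1}K^2$.

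Since $\theta_j\ge\varepsilon$ and $Z_j\ge1$, the quantity $\exp(\varepsilon\cdot\text{excess}/2)$ is at most the product of $\max\{1,\zeta^{-1/2}\}$ over the options and $\max\{1,E^{-1/2}\}$ over the side cells. Each factor integrates to at most $3$, against $(1+\zeta)^{-2}d\zeta$ and the exponential law, respectively. The expected sum of $\exp(\varepsilon\cdot\text{excess}/2)$ over kept chains is therefore at most $2^{h+1}3^{2h+1}K^2$. By two applications of Markov's inequality and \eqref{eq:hk}, (b) fails with probability at most $2/10$.

\emph{Part (c).} Condition also on all Poisson points, and suppose that there are $\exp(O(\varepsilon^2k))$ kept chains. Their words are independent and uniform. By Hoeffding's inequality, each inner product exceeds $x$ in absolute value with probability at most $2e^{-x^2/(4k)}$. Two words are closer than $k/4$ with probability at most $e^{-k/8}$. Take $x$ to be a large constant times $\varepsilon k$. For small $\varepsilon$, a union bound shows that (c) fails with probability at most $1/10$.
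\end{IEEEproof}

\subsection{Embedding the Hierarchy}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Fix Poisson points and words for which the conclusions of Lemma~\ref{lem:trunc} hold with probability at least $1/2$ over the noise. Let $\mathcal G$ be this event.

Arrange $6k$ services into three registers of $k$ pairs each. A register holds a word by caching one service of each pair, according to the signs. Let $H=2^h+1$. Layer $t$ uses register $t\bmod3$ in slots $t$ and $t+1$.

A proper configuration in slot $t\in[1,H]$ holds the words of compatible kept chains at layers $t-1$ and $t$, and nothing else. For $t=1$ and $t=H$, only the layer that exists is held, and its chain gives the color. In slots $0$ and $H+1$, the proper configuration is empty. By Lemma~\ref{lem:trunc}(c), a proper configuration determines its chains.

For an allowed configuration, let $-f_t$ be the sum of the bonuses of those options on its layer-$t$ chain whose intervals start at $t$, or zero if there is no layer $t$. For every other configuration, let $f_t=\infty$. Then (E3) holds.

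For $1\le t<H$, a transition from slot $t$ to slot $t+1$ is regular if it retains the word of layer $t$. The next word, if any, is loaded into an empty register at cost $\beta k$. Changing the word of layer $t$ costs at least $\beta k/4$ more. Thus, (E1) holds with $B=\beta k/4$.

Let all means $\mu_{n,t}$ be equal. Up to constants, holding $w$ for layer $t$ saves $\langle w,g'_t\rangle$ in slot $t$ and $\langle w,g''_t\rangle$ in slot $t+1$. Here, each entry of $g'_t$ and $g''_t$ is half the difference of the noise variables of a pair, so these vectors have the required law. Define the gain in slot $t$ as
\[
-f_t+\langle w_t,g'_t\rangle-b_t+\langle w_{t-1},g''_{t-1}\rangle,
\]
omitting the terms of layers that do not exist. A regular sequence on $[1,H]$ is a route, and its total gain is its score. Lemma~\ref{lem:trunc}(a) gives the lower bound in (E2).

Now take a regular sequence on a subinterval, and consider its chains at the first and last layers involved. The maximal cells that it visits strictly between these layers are side cells of the two chains, and each contributes at most its value. Every other bonus collected lies on one of the two chains. The total gain is therefore at most the two excesses plus the word terms of the two end layers. By Lemma~\ref{lem:trunc}(b) and (c), this is $O(\varepsilon k)$.

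Hence, (E2) holds with $D=O(\varepsilon k)$, and $B\ge k/4\ge6D$ for small $\varepsilon$. Since $W<H$ and $H+2\le5W$, Lemma~\ref{lem:episode} gives regret at least $\beta kT/(320W)$.
\end{IEEEproof}

\section{A Lower Bound for Pairwise Conflicts}
\label{sec:conflict}

The placement costs above are large tables that change over time. We now consider a fixed \emph{conflict graph} on the services. For every $t$, the cost $f_t$ is zero if no two cached services are adjacent, and infinite otherwise.

\begin{theorem}
\label{thm:conflict}
There is an absolute constant $C$ such that, for every $W\ge2$, some conflict graph on $N\le C(\log_2W)^C$ services has the following property. Let $\beta_n=\beta\ge\sigma$ for all $n$, and let $T\ge CW$. For every online algorithm $\xi$, there is a Gaussian instance on this graph, with means in $[0,\beta N^C]$, such that
\[
Reg(\xi)\ge\beta T/(CW).
\]
\end{theorem}

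We first replace the Poisson hierarchy by one that uses only pairwise independent hashing and tolerates arbitrary bounded disturbances. We then implement it by conflicts.

\subsection{A Hierarchy with a Short Description}

Let $h=\max\{h_0,\lceil\log_2W\rceil\}$, where $h_0$ is a large constant. Put
\begin{gather*}
r=4(h+1)(14h+2),\qquad k_j=1+(h-j)r,\\
\gamma_j=2-j/(h+1).
\end{gather*}

A \emph{channel} of level $j$ is a sequence of steps that takes a message $m\in\{0,1\}^{k_j}$ and finally outputs the same message. A channel of level $0$ has no steps. A channel of level $j\in[1,h]$ has three keys $\pi_1,\pi_2,\pi_3$, which are uniform affine bijections of the field with $2^{k_{j-1}}$ elements. It also has two subchannels of level $j-1$. All keys are independent. The channel works as follows.
\begin{enumerate}
\item Choose any $y\in\{0,1\}^r$, put $v=(m,y)$, and output $\pi_1(v)$. Collect the reward $G/\gamma_j$, where $G$ is the number of leading zeros of $\pi_3(v)$.
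\item After running the first subchannel, apply $\pi_2\circ\pi_1^{-1}$.
\item After running the second subchannel, apply $\pi_2^{-1}$ and discard $y$.
\end{enumerate}
The top channel, of level $h$, carries one bit and has $H=3(2^h-1)$ steps.

Each step also receives a \emph{disturbance} in $[-1,1]$ as an extra reward. The disturbance of a step may be any fixed function of its input, its choice, and the keys that it uses.

For a level-$j$ channel, let $V(m)$ be the largest total reward with message $m$. Let $\operatorname{avg}$ denote the average over messages. Define the \emph{center} $b$ of the channel by $\operatorname{avg}2^{\gamma_{j+1}(V-b)}=1$, and call the channel \emph{tame} if $\operatorname{avg}2^{\gamma_j(V-b)}\le2^{7h}$.

\begin{lemma}
\label{lem:tame}
With probability at least $3/4$ over the keys, all of the following hold. Every channel is tame. The center of every channel of positive level is within $O(r)$ of the sum of the centers of its subchannels. Both messages of the top channel have $V(m)\ge b-O(h)$.
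\end{lemma}
\begin{IEEEproof}
Channels of level $0$ are tame. Consider a level-$j$ channel, and condition on tame subchannels with functions $V',V''$ and centers $b',b''$. For $v=(m,y)$, put
\[
Y:=V'(\pi_1(v))+V''(\pi_2(v))-b'-b'',
\]
and let $\tilde b:=b'+b''+r/\gamma_j$. The channel has three steps of its own, so
\begin{equation}
\Big|V(m)-\tilde b-\max_y\frac{G+\gamma_jY-r}{\gamma_j}\Big|\le3.
\label{eq:rec}
\end{equation}

For fixed $v$, the three hash values are independent and uniform. Hence, $\E2^{\gamma_jY}=1$ and $\E2^{\gamma_{j-1}Y}\le2^{14h}$. The event $\gamma_jY>r/2$ contributes at most $2^{14h-r/(4h+4)}=1/4$ to the first expectation, and so does the event $\gamma_jY<-2$. Thus, the range $-2\le\gamma_jY\le r/2$ contributes at least $1/2$.

Call $y$ \emph{successful} for $m$ if $G+\gamma_jY\ge r-2h$. Since $\Prob(G\ge i)=2^{-i}$ for integers $0\le i\le r$, each $y$ is successful with probability at least $2^{2h-r-2}$. The expected number of successful $y$ is at least $2^{2h-2}$.

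Each key maps two distinct points to a uniform pair of distinct points. Two choices are therefore both successful with probability at most $1+2^{1-r}$ times the product of their success probabilities. By Chebyshev's inequality, a given message has no successful choice with probability at most $2^{3-2h}$. Except with probability $2^{4-2h}$, more than half of the messages have one. By \eqref{eq:rec}, these messages satisfy
\begin{equation}
V(m)\ge\tilde b-2h-3.
\label{eq:most}
\end{equation}

Next, bound the maximum in \eqref{eq:rec} by a sum after exponentiating, and use $\E2^G\le k_0+1$. By Markov's inequality, except with probability $2^{-2h}$,
\begin{equation}
\operatorname{avg}2^{\gamma_j(V-\tilde b)}\le2^{2h+6}(k_0+1).
\label{eq:moment}
\end{equation}
Now \eqref{eq:most} gives $b\ge\tilde b-2h-4$, while \eqref{eq:moment} and the power mean inequality give $b\le\tilde b+O(h)$. Since $k_0=O(h^3)$ and $h_0$ is large,
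\[
\operatorname{avg}2^{\gamma_j(V-b)}\le2^{6h+14}(k_0+1)\le2^{7h}.
\]
The channel is therefore tame.

There are fewer than $2^h$ channels of positive level, so the total failure probability is at most $17\cdot2^{-h}\le1/4$. The top channel has only two messages, so \eqref{eq:most} holds for both.
\end{IEEEproof}

On this event, subtract $b-b'-b''$ from the reward of the first step of each channel, and call the resulting rewards gains. A single step has gain $O(k_0)$. By tameness, a whole channel has total gain at most $\max_mV(m)-b\le k_0+7h$. Any interval of steps splits into $O(h)$ whole channels and $O(h)$ single steps. Therefore,
\begin{equation}
\text{every run on an interval of steps has gain at most }O(h^4),
\label{eq:gain}
\end{equation}
and each top message has a complete run of gain at least $-O(h)$.

\subsection{Implementation by Conflicts}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conflict}]
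Each step applies affine maps over $\mathbb F_2$ and possibly counts leading zeros. Hence, one Boolean circuit of size $h^{O(1)}$, with gates of fan-in at most two, can perform every step. Its inputs are program bits, choice bits, and a register of $k_0$ bits. Its outputs are another such register and $G$ in unary. Take three copies of the circuit in a cycle, so that the output register of each is the input register of the next.

For each variable, create a \emph{group} of three items: $0$, $1$, and \emph{idle}. For each gate, create a group with an idle item and one item for each correct assignment to its inputs and output. Items in the same group conflict. A gate assignment also conflicts with the variable values that contradict it. Let $N_0=h^{O(1)}$ be the number of items. Replace each item by $Q$ services, which inherit its conflicts but do not conflict with one another. Then $N=QN_0$.

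In slot $t\in[1,H]$, the groups of copy $t\bmod3$, including its two registers, are \emph{active}. No group is active in slots $0$ and $H+1$. In an inactive group, the idle item is \emph{wanted}. In an active group, all other items are wanted, except that a variable prescribed by step $t$ has only its prescribed value wanted. The prescribed variables are the program bits and the unused register and choice bits, the latter being zero.

A feasible configuration is proper if it caches all $Q$ services of a wanted item in every group. The proper configurations of slot $t$ are exactly the executions of step $t$. The color is the input bit in slot $1$ and the output bit in slot $H$. In version $\chi$, we also prescribe the latter to be $\chi$.

In a transition between proper configurations, every group that changes activity costs $Q\beta$. The only groups active in two consecutive slots form the shared register, and each changed bit there costs another $Q\beta$. Call a transition regular if it changes no such bit. Then (E1) holds with $B=Q\beta$.

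We will take $Q=h^{O(1)}$. By a union bound, the following holds with probability at least $3/4$ for a suitable constant $C_2$. In every slot of the episode, all $|z_{n,t}|\le N$, and the total noise of each item is at most $C_2\sigma\sqrt{Qh}$ in absolute value. Use
\[
\nu:=C_2N_0\sigma\sqrt{Qh}
\]
as the unit of reward. The noise collected by a proper configuration is then a disturbance in $[-1,1]$ of the permitted kind.

Give every service of a wanted item the mean
\[
R:=k_0\nu+\sigma N^2+2\beta N,
\]
and every other service the mean zero. In the first step of a level-$j$ channel, add $\nu/(Q\gamma_j)$ to the mean of each service that represents the value $1$ of a unary digit of $G$. Up to a constant, the forwarding cost saved by an allowed configuration is $\nu$ times the reward of the step, including its disturbance.

A feasible configuration that is not allowed caches fewer wanted services than an allowed one. Replacing it thus saves at least $R$. The replacement loses at most $k_0\nu$ in rewards, $\sigma N^2$ in noise, and $2\beta N$ in instantiating costs. This proves (E3).

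The noise bounds and the conclusions of Lemma~\ref{lem:tame} hold together with probability at least $1/2$. Fix keys for which they do so with probability at least $1/2$ over the noise. By \eqref{eq:gain}, (E2) holds with $D=O(h^4\nu)$. Take $Q=C_3h^9N_0^2$ for a large integer $C_3$. Then $B\ge Q\sigma\ge6D$, $N=h^{O(1)}$, and all means are at most $\beta N^{O(1)}$. Since $W<H=O(W)$, Lemma~\ref{lem:episode} completes the proof.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

We have studied binary caching decisions with arbitrary placement costs, exact predictions, and Gaussian noise on the scale of the instantiating cost. The minimax dynamic regret is $\Theta(N\beta T/W)$ for windows up to $\exp(c\sqrt N)$, and it decays exponentially once the window exceeds $\exp(C\sqrt{N\log N})$. Pairwise conflicts alone rule out a window polynomial in $N$.

Several questions remain. The two exponents differ by a factor of $\sqrt{\log N}$, and the right dependence on $\beta^*/\sigma$ is not determined. Our lower bounds are proved only for Gaussian noise, and they do not apply to a cache limited only by the number or the total size of its services. Finally, the results measure information rather than computation, since RHC solves an integer program in every slot.

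\begin{thebibliography}{99}

\bibitem{fan} S.~Fan, I-H.~Hou, and V.~S.~Mai, ``Dynamic regret of randomized online service caching in edge computing,'' arXiv:2301.04128, 2023.

\bibitem{li} Y.~Li, G.~Qu, and N.~Li, ``Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit,'' \emph{IEEE Trans. Automatic Control}, vol.~66, 2021.

\bibitem{lin22} Y.~Lin, Y.~Hu, G.~Qu, T.~Li, and A.~Wierman, ``Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity,'' in \emph{NeurIPS}, 2022.

\bibitem{lgw} Y.~Lin, G.~Goel, and A.~Wierman, ``Online optimization with predictions and non-convex losses,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~4, 2020.

\bibitem{shin} S.~Shin, M.~Anitescu, and V.~M.~Zavala, ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' \emph{SIAM J. Optimization}, vol.~32, 2022.

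\bibitem{lin12} M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H.~Andrew, ``Online algorithms for geographical load balancing,'' in \emph{Int. Green Computing Conf.}, 2012.

\bibitem{chand} S.~Chand, V.~N.~Hsu, and S.~Sethi, ``Forecast, solution, and rolling horizons in operations management problems: A classified bibliography,'' \emph{Manufacturing \& Service Operations Management}, vol.~4, 2002.

\bibitem{st} D.~A.~Spielman and S.-H.~Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, 2004.

\bibitem{ss} G.~Sch\"afer and N.~Sivadasan, ``Topology matters: Smoothed competitiveness of metrical task systems,'' \emph{Theoretical Computer Science}, vol.~341, 2005.

\bibitem{cu} C.~Coester and J.~Umenberger, ``Smoothed analysis of online metric problems,'' arXiv:2507.17834, 2025.

\bibitem{aw} M.~Aizenman and J.~Wehr, ``Rounding effects of quenched randomness on first-order phase transitions,'' \emph{Commun. Math. Phys.}, vol.~130, 1990.

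\bibitem{dhp} P.~Dario, M.~Harel, and R.~Peled, ``Quantitative disorder effects in low-dimensional spin systems,'' arXiv:2101.01711, 2021.

\bibitem{kv} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Computer and System Sciences}, vol.~71, 2005.

\bibitem{bv} R.~Beier and B.~V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Computing}, vol.~35, 2006.

\bibitem{ruelle} D.~Ruelle, ``A mathematical reformulation of Derrida's REM and GREM,'' \emph{Commun. Math. Phys.}, vol.~108, 1987.

\bibitem{dg} B.~Derrida and R.~B.~Griffiths, ``Directed polymers on disordered hierarchical lattices,'' \emph{Europhysics Letters}, vol.~8, 1989.

\bibitem{bd} \'E.~Brunet and B.~Derrida, ``Exactly soluble noisy traveling-wave equation appearing in the problem of directed polymers in a random medium,'' \emph{Physical Review E}, vol.~70, 2004.

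\bibitem{chatterjee} S.~Chatterjee, \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem{fglss} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy, ``Interactive proofs and the hardness of approximating cliques,'' \emph{J. ACM}, vol.~43, 1996.

\bibitem{kingman} J.~F.~C.~Kingman, \emph{Poisson Processes}. Oxford University Press, 1993.

\end{thebibliography}

\end{document}
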